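# Informed Learning by Wide Neural Networks: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Ren (2022) study a wide ReLU network supervised by both labels and domain knowledge. Their main theorem states that gradient descent drives the outputs to certain *effective labels*, at a width that does not depend on the sample size. We give a short proof with the same width, step size, number of iterations and success probability. It needs neither a gradient lower bound nor the perturbation theory of earlier papers. We show that the separability assumption forces every sample to lie very close to its representative input. One matrix identity then linearizes all layers at once, and the usual potential function for convex gradient descent completes the argument. The only estimates quoted are Bernstein's inequality and the standard bounds for nets of a sphere.

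## 1 Introduction

When labels are scarce or noisy, a deep neural network (DNN) can also be supervised by domain knowledge, such as a physical law or a teacher model. One input may then carry several conflicting supervisions, and distinct inputs may be arbitrarily close. Convergence theorems that assume separated inputs with one label each do not cover this situation.

Yang and Ren (2022) address it by grouping the samples into *smooth sets*. Their Theorem 4.1 says that, on each set, the network learns the single output that best reconciles the supervisions. Their bounds on generalization and sampling complexity are derived from it. The proof passes through thirteen lemmas, and it imports the forward, backward and semi-smoothness estimates of Allen-Zhu et al. (2019).

In this paper we prove the theorem (Theorem 4.1 below) from four lemmas, all proved in full. There are three ideas.

**Separability (Lemma A.2):** If a sample is farther than $m^{-2/3}$ from its representative, where $m$ is the width, then with high probability some neuron violates the separability assumption. Each sample can therefore be treated as a small perturbation of a representative.

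**Linearization (Lemma A.4):** We stack all neurons in one vector. Changes of the weights, of the input and of the Jacobian then solve the same linear equation, which we estimate once.

**Convergence (Theorem 4.1):** The linearized network fits the effective labels exactly at a nearby point. One potential function, centered there, both confines the iterates and bounds the final risk.

## 2 Related Work

**Informed machine learning.** The model, the definitions and the theorem are due to Yang and Ren (2022), and we know of no other proof. For shallow networks, Li et al. (2020) had earlier analyzed clustered samples by comparing them with their cluster centers.

**Over-parameterized neural networks.** The closest work to our Lemmas A.1 and A.4 is Allen-Zhu et al. (2019), which contains estimates of both kinds. From it we take the ideas of counting sign changes, testing Gaussian products on sparse vectors, and cutting coordinates into blocks. Our simplification is to replace its layerwise perturbation arguments by one resolvent identity. The stacked form of a network is familiar from implicit models (El Ghaoui et al., 2021), and the sign symmetry that we use appears in Hanin and Nica (2020). Recent analyses (Zhou et al., 2026; Anand et al., 2026) still use layerwise perturbation estimates. The short proof of Nguyen (2021) avoids them by training the output layer, which is frozen here.

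**Convex optimization and kernels.** Comparing the iterates with a good point of the linearized model is the method of Cao and Gu (2019), Ji and Telgarsky (2020) and Chen et al. (2021). Our potential is the classical one; see Bansal and Gupta (2019). Lemma A.3 uses an arc-cosine kernel (Cho and Saul, 2009) and the diagonal dominance of its Taylor tail. That argument is due to Panigrahi et al. (2020) and, in sharp form, to Song; see the account in Becchetti et al. (2026).

## 3 Informed Neural Network

**Notations:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The submatrix of $K$ with rows $S$ and columns $S'$ is $K[S,S']$. The letters $c,C$ denote positive constants, $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

### 3.1 Preliminaries of Neural Networks

Inputs are unit vectors in $\mathbb R^b$, and outputs lie in $\mathbb R^d$. For depth $L\ge1$, width $m\ge2$ and $\sigma(t)=\max(t,0)$, the network is

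$$f_0=W_0x,\qquad f_l=W_l\,\sigma(f_{l-1})\quad(1\le l\le L),\qquad h_W(x)=V\sigma(f_L).$$

At initialization all entries are independent, with law $\mathcal N(0,2/m)$ in $W=(W_0,\dots,W_L)$ and $\mathcal N(0,1/d)$ in $V$. Only $W$ is trained.

### 3.2 Integration of Knowledge

Sample $x_i$ is supervised by a label $z_i$ with weight $\mu_i\ge0$ and by knowledge $g_i$ with weight $\lambda_i\ge0$. The numbers $p_i=\mu_i+\lambda_i$ are positive and sum to one. The informed risk is

$$\hat R_{\mathrm I}(W)=\sum_ip_i\,\ell_i(h_W(x_i)),\qquad \ell_i(h)=\frac{\mu_i\,r(h,z_i)+\lambda_i\,r_{\mathrm K}(h,g_i)}{p_i}.$$

This covers both training objectives of Yang and Ren. As functions of $h$, the risks $r$ and $r_{\mathrm K}$ are nonnegative, are $O(1)$ at $h=0$, and have Hessian eigenvalues in $[\rho,1]$ with $\rho>0$. Each $\ell_i$ inherits these properties. Training is by gradient descent,

$$W^{(t+1)}=W^{(t)}-\eta\nabla\hat R_{\mathrm I}(W^{(t)}).$$

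Derivatives are computed by backpropagation, with any value $\sigma'(0)\in[0,1]$.

## 4 Convergence to Effective Labels

We recall the setting of Yang and Ren. The data and the smooth sets are fixed before initialization.

**Definition 1 (Smooth sets).** The *representatives* $x'_1,\dots,x'_N$ are inputs at mutual distance at least $\phi$, with $N\lesssim\phi^{-b}$. The $k$-th smooth set consists of the inputs within $\phi$ of $x'_k$ and at least $\phi/2$ from every other representative. Each sample $x_i$ is assigned to one smooth set $k(i)$ that contains it. Sets without samples are discarded.

**Assumption 1 (Data separability by smooth sets).** Let $\alpha\in(0,1]$ and $\gamma=\frac{3\sqrt{2\pi}}{16}\phi^{b+1}$. For every $k$ there is a set $\mathcal G_k$ of $\alpha m$ neurons such that, at initialization and whenever $k(i)=k$:

- for $j\in\mathcal G_k$, the numbers $[f_L(x_i)]_j$ and $[f_L(x'_k)]_j$ have the same sign;
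- for $j\notin\mathcal G_k$, we have $|[f_L(x_i)]_j|\ge\gamma/\sqrt m$.

**Definition 2 (Effective label).** The effective label $y_{\mathrm{eff},k}$ minimizes $\sum_{i:k(i)=k}p_i\ell_i(h)$ over $h\in\mathbb R^d$. The effective risk is $\hat R_{\mathrm{eff}}=\sum_ip_i\ell_i(y_{\mathrm{eff},k(i)})$.

The key lemmas and the proof of the following theorem are in Appendix A. The lemmas are proved in Appendix B.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\epsilon,\bar\lambda\in(0,1]$ and suppose, with any fixed implied constants, that*

$$m\gtrsim\frac{L^{15}d\,\log^3m}{\phi^{11b+4}(\rho\bar\lambda\alpha)^4},\qquad \phi\lesssim\frac{\epsilon}{L^{9/2}\log^3m},\qquad \eta\le\frac{c_0d}{Lm},\qquad T\asymp\frac d{\eta m}\cdot\frac{\log(\epsilon^{-1}\log\phi^{-1})}{\phi^{1+2b}\rho\bar\lambda\alpha}.\tag{1}$$

*With probability at least $1-O(\phi)$ over the initialization, if Assumption 1 holds then*

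$$\hat R_{\mathrm I}(W^{(T)})-\hat R_{\mathrm{eff}}\le\epsilon,\qquad \sum_i(\mu_i+\lambda_i)\,\big\|h_{W^{(T)}}(x_i)-y_{\mathrm{eff},k(i)}\big\|^2\le\epsilon/\rho.$$

**Remark 1.** To recover the original theorem, take $\eta\asymp d/(L^2m)$ and the value of $\bar\lambda$ used there. Its output bound is written $O(\epsilon)$ and hides a factor $\rho^{-2}$; see the end of Appendix B.4 of that paper. It also assumes globally bounded and Lipschitz risks, which we do not need. For bounded risks the remaining case $\epsilon>1$ is immediate.

**Remark 2.** We have made three conventions of the original explicit. First, inputs have unit norm, as Lemma D.1 of that paper requires. Some normalization is necessary because $h_W(2x)=2h_W(x)$. Second, the signs in Assumption 1 are those of the pre-activations, as in its Appendix D.2. Third, Assumption 1 is an event, and the theorem bounds the probability that it holds while the conclusion fails. Section 5 shows that the last two readings are forced.

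## 5 Further Discussions

**Summary of analysis.** Assumption 1 is used only to obtain

$$\|x_i-x'_{k(i)}\|\le m^{-2/3}\quad\text{for all }i.\tag{2}$$

Thus the conclusions hold with probability $1-O(\phi)$ for all data satisfying (2), however many samples there are and however unevenly they are weighted. The proof also shows that Assumption 1 is more restrictive than it appears: the samples of a smooth set must nearly coincide.

**Understanding the separability assumption.** The assumption can be neither dropped nor conditioned on. Take $b=2$, $d=1$, $\alpha=1$, $\epsilon<1/2$ and the risk $\frac12(h-z)^2$. Place two representatives on the circle at distance $\phi$ on either side of a point $x$. Keeping all parameters fixed, let two equally weighted samples with labels $\pm1$ tend to $x$ from opposite sides.

The samples lie in different smooth sets, so $\hat R_{\mathrm{eff}}=0$. For each initialization, $W^{(T)}$ stays bounded. Hence the two outputs merge and $\liminf\hat R_{\mathrm I}(W^{(T)})\ge1/2$, so the probability of the conclusion tends to zero. Yet the probability of Assumption 1 stays bounded below, because with positive probability every neuron is active on the whole arc. The same example rules out testing nonnegativity *after* the ReLU, which would make the assumption vacuous.

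## 6 Conclusion

Under separability by smooth sets, training an informed DNN is a small perturbation of convex optimization over outputs that are constant on each set. This gives the convergence theorem directly, and it permits a step size $L$ times larger than the original one. We have not revisited the generalization bounds that Yang and Ren derive from the theorem.

# Appendix

## A Notations, Key Lemmas and Proof of the Main Result

### A.1 Further Notations

Since a failure probability $O(\phi)$ is allowed, we may assume that $\phi$ is below any fixed constant. The symbol $o(\cdot)$ refers to $\phi\to0$, uniformly in all other parameters. By (1), $m\to\infty$ and $b,d,L,N,1/\phi\le m$.

*With high probability* (w.h.p.) means with failure probability at most $m^{-a}$, where the constant $a$ can be prescribed at the cost of the implied constants. Such events may be intersected over all layers and all pairs of representatives.

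Put $\kappa=\sqrt{m/(2d)}$, $W_{L+1}=V/\kappa$ and $f_{L+1}=W_{L+1}\sigma(f_L)$. Then $h_W=\kappa f_{L+1}$, and $W_{L+1}$ has $\mathcal N(0,2/m)$ entries like every other layer. Let $J(W,x)$ be the backpropagation Jacobian of $f_{L+1}$ with respect to $W$. Let $J_k=J(W^{(0)},x'_k)$, computed with $\sigma'(0)=0$.

Define the rescaled training time $H$, the radii $B$ and $\tau$, and the error $\omega$ by

$$H=\kappa^2\eta T,\qquad B=\sqrt{\epsilon H},\qquad \tau=B/\kappa,\qquad \omega=L^{14/3}\tau^{1/3}\sqrt{\log m}.$$

The hypotheses (1) give

$$B^2\gtrsim\frac{N\log^3m}{\rho\phi},\qquad \omega B\le\frac{\epsilon}{\log m}.\tag{3}$$

For the first inequality, use $\epsilon/\phi\gtrsim\log^3m$ and $\phi^{-2b}\gtrsim N/\phi$. For the second, note that

$$H^4\lesssim\phi^{-8b-4}(\rho\bar\lambda\alpha)^{-4}\epsilon^{-1}\log m,\qquad \phi^{-3b}\ge\phi^{-3}\gtrsim\epsilon^{-3}L^{13}\log^9m,$$

where we used $\log^4u\lesssim u$ for $u\ge1$. Hence $m\gtrsim dL^{28}H^4\epsilon^{-2}\log^{11}m$, and

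$$(\omega B)^6=2L^{28}\epsilon^4H^4(d/m)\log^3m\lesssim\epsilon^6\log^{-8}m.$$

In particular $B\ge1$, $\tau\ge\sqrt{d/m}$ and $L^6\tau\le\omega=o(1)$.

### A.2 Key Lemmas

At initialization, let $u(x)$ be the unit vector in the direction of $\sigma(f_{L-1}(x))$.

**Lemma A.1 (Norms and distances).** *Fix distinct unit inputs $x,x'$. W.h.p., at initialization, $\frac12\le\|\sigma(f_l(x))\|\le2$ for $0\le l\le L$, and*

$$\|h_{W^{(0)}}(x)\|^2\lesssim\log m,\qquad \|u(x)-u(x')\|\gtrsim\min(\|x-x'\|,1/L).$$

**Lemma A.2 (Separability).** *If (2) is false, then w.h.p. Assumption 1 fails.*

**Lemma A.3 (Interpolation).** *W.h.p., for all $v_1,\dots,v_N\in\mathbb R^d$ there is $U$ with $J_kU=v_k$ for every $k$ and*

$$\|U\|^2\lesssim\phi^{-1}\sqrt{\log m}\,\sum_k\|v_k\|^2.$$

**Lemma A.4 (Linearization).** *W.h.p., for all $k$, all $W$ with $\|W-W^{(0)}\|\le\tau$ and all $x$ with $\|x-x'_k\|\le m^{-2/3}$,*

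$$\|J_k\|_2\lesssim\sqrt L,\qquad\|J(W,x)-J_k\|_2\lesssim\omega,\qquad\big\|h_W(x)-h_{W^{(0)}}(x'_k)-\kappa J_k(W-W^{(0)})\big\|\lesssim\omega B.$$

*The constant in the first bound is absolute.*

### A.3 Proof of Theorem 4.1

By Lemma A.2 we may assume (2). We work on the events of Lemmas A.1 (for the representatives), A.3 and A.4. The rest is deterministic.

**The linear model.** In the variable $\theta=\kappa(W-W^{(0)})$, gradient descent starts at $\theta_0=0$ and has step size $s=H/T\le c_0/L$. Give tuples $a=(a_i)_i$ of outputs the inner product $\sum_ip_i\langle a_i,a'_i\rangle$. Then $\mathcal L(a)=\sum_ip_i\ell_i(a_i)$ is nonnegative, $\rho$-strongly convex and $1$-smooth. In particular,

$$\|\nabla\mathcal L(a)\|^2\le2\mathcal L(a),\qquad \mathcal L(a)\le2\mathcal L(0)+\|a\|^2.\tag{4}$$

Define

$$F(\theta)=(h_W(x_i))_i,\qquad \bar F(\theta)=\big(h_{W^{(0)}}(x'_{k(i)})+J_{k(i)}\theta\big)_i,\qquad y=(y_{\mathrm{eff},k(i)})_i.$$

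Let $F'(\theta)=(J(W,x_i))_i$, and let $\bar J$ be the linear part of $\bar F$. For $\|\theta\|\le B$, Lemma A.4 gives

$$\|\bar J\|_2\lesssim\sqrt L,\qquad\|F'(\theta)-\bar J\|_2\lesssim\omega,\qquad\|F(\theta)-\bar F(\theta)\|\lesssim\omega B.\tag{5}$$

Strong convexity and $\ell_i(0)\lesssim1$ give $\|y_{\mathrm{eff},k}\|^2\lesssim1/\rho$. By Lemmas A.1 and A.3 and by (3), there is $\theta^*$ with

$$\bar F(\theta^*)=y,\qquad\|\theta^*\|^2\lesssim N\phi^{-1}\sqrt{\log m}\,(\rho^{-1}+\log m)=o(B^2).$$

**Three inequalities.** Write

$$E(\theta)=\mathcal L(F(\theta))-\mathcal L(y)=\hat R_{\mathrm I}(W)-\hat R_{\mathrm{eff}},\qquad\zeta=\epsilon/\log^{1/4}m.$$

Call $\theta$ *regular* if $\|\theta\|\le B$ and $E(\theta)\le E(0)+1$. For regular $\theta$, let $v=\nabla\mathcal L(F(\theta))$, so that the training gradient is $g=F'(\theta)^*v$. By (4), (5) and Lemma A.1, $\|v\|^2\lesssim\log m$. Hence by (3),

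$$\omega B\|v\|+\omega^2B^2+H\omega^2\|v\|^2=o(\zeta).$$

First, (5) shows that $F(\theta)-y$ is within $O(\omega B)$ of $F'(\theta)(\theta-\theta^*)$. By convexity,

$$E(\theta)\le\langle v,F(\theta)-y\rangle\le\langle g,\theta-\theta^*\rangle+\zeta.\tag{6}$$

Second, $\bar F(\theta)$ lies in the subspace of tuples that are constant on each smooth set, and $y$ minimizes $\mathcal L$ on that subspace. By strong convexity, smoothness and (5),

$$\tfrac\rho2\|\bar F(\theta)-y\|^2\le\mathcal L(\bar F(\theta))-\mathcal L(y)\le E(\theta)+\zeta.\tag{7}$$

Third, suppose also that $\|\theta\|\le B/2$. Since $s\|g\|\lesssim\sqrt{\log m}=o(B)$, the segment from $\theta$ to $\theta^+=\theta-sg$ stays in the ball of radius $B$. Along it each pre-activation is piecewise polynomial. Outside finitely many points, each is therefore locally nonzero or locally identically zero, and $F'$ gives the true derivative along the segment. Integrating (5), we see that $F(\theta^+)-F(\theta)$ has norm $O(\sqrt L\,s\|g\|)$ and is within $O(\omega s\|g\|)$ of $-sF'(\theta)g$. By smoothness, for $c_0$ small enough,

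$$
\begin{aligned}
E(\theta^+)-E(\theta)&\le-s\|g\|^2+C\omega s\|v\|\|g\|+CLs^2\|g\|^2\\
&\le-\tfrac s2\|g\|^2+C's\omega^2\|v\|^2\ \le\ -\tfrac s2\|g\|^2+\zeta/T.
\end{aligned}\tag{8}
$$

**Convergence of the informed risk.** Let $E_t=E(\theta_t)$, let $g_t$ be the gradient at $\theta_t$, and put

$$\Phi_t=\|\theta_t-\theta^*\|^2+2st\,(E_t+\zeta).$$

Suppose that $t<T$ and that $\theta_0,\dots,\theta_t$ are regular with norm at most $B/2$. This holds for $t=0$. Summing (8) shows that $\theta_{t+1}$ is regular. By (6) and (8),

$$
\begin{aligned}
\Phi_{t+1}-\Phi_t&=-2s\langle g_t,\theta_t-\theta^*\rangle+s^2\|g_t\|^2+2s(E_t+\zeta)+2s(t+1)(E_{t+1}-E_t)\\
&\le6s\zeta-ts^2\|g_t\|^2.
\end{aligned}
$$

The same holds at all earlier times, so $\Phi_{t+1}\le\|\theta^*\|^2+6H\zeta=o(B^2)$. By (7), both terms of $\Phi_{t+1}$ are nonnegative. Thus $\|\theta_{t+1}\|\le\|\theta^*\|+\sqrt{\Phi_{t+1}}\le B/2$, and the induction continues. At time $T$ we obtain

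$$E_T+\zeta\le\Phi_T/(2H)=o(\epsilon).$$

**Convergence of the network output.** By (5) and (7),

$$\|F(\theta_T)-y\|^2\le\tfrac4\rho(E_T+\zeta)+O(\omega^2B^2)\le\epsilon/\rho.\qquad\blacksquare$$

## B Proofs of Lemmas in Appendix A

In this appendix $W_l$ denotes the initial weights. We use two textbook facts (Vershynin, 2018, §§2.7–2.8, 4.2 and 4.4).

**Bernstein's inequality.** If $X_1,\dots,X_m$ are i.i.d. with $\mathbb Ee^{|X_1|/M}\le2$ and $1\le t\le6m$, then

$$\Big|\frac1m\sum_jX_j-\mathbb EX_1\Big|\le CM\sqrt{t/m}\quad\text{except with probability }e^{-t}.\tag{9}$$

For a product of two centered Gaussians, possibly dependent, $M$ can be taken to be a constant times the product of their standard deviations.

**Nets.** The unit sphere of $\mathbb R^p$ has a $\frac14$-net of at most $9^p$ points. For a matrix $Q$, we have $\|Q\|_2\le2\max|u^\top Qv|$, where $u,v$ range over such nets. If $Q$ is symmetric, the pairs with $u=v$ suffice.

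### B.1 Proof of Lemma A.1

By homogeneity and conditioning on earlier layers, it suffices to follow two unit vectors $u,u'$ through one layer. Let $\delta$ be their distance and $\vartheta\le\pi\delta/2$ their angle. Put $a=\sigma(W_lu)$ and $a'=\sigma(W_lu')$, so that $\mathbb E\|a\|^2=\mathbb E\|a'\|^2=1$. For standard Gaussians $X,X'$ with correlation $\cos\vartheta$, symmetry gives

$$
\begin{aligned}
\mathbb E\|a-a'\|^2&=\mathbb E\big[(\sigma(X)-\sigma(X'))^2+(\sigma(-X)-\sigma(-X'))^2\big]\\
&\ge\delta^2-\tfrac12\,\mathbb E\big[(X-X')^2\,\mathbf 1(XX'<0)\big].
\end{aligned}
$$

The last expectation is at most $\delta^2$. It is also at most $2\delta^2\vartheta/\pi\le\delta^3$. To see this, write $X,X'$ as projections of a standard planar Gaussian. Its squared length has mean $2$ and is independent of the event $XX'<0$, which has probability $\vartheta/\pi$. Therefore

$$\mathbb E\|a-a'\|^2\ge\delta^2\big(1-\tfrac12\min(1,\delta)\big)\ge\delta^2/(1+\delta).$$

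Let $\nu=C\sqrt{\log m/m}$. We have $|\sigma(X)-\sigma(X')|\le|X-X'|$ and $|\sigma(X)^2-\sigma(X')^2|\le|X-X'|(|X|+|X'|)$. So (9) gives, w.h.p.,

$$\|a\|^2,\|a'\|^2\in[1-\nu,1+\nu],\qquad\big|\|a\|^2-\|a'\|^2\big|\le\nu\delta,\qquad\|a-a'\|^2\ge\frac{\delta^2}{1+\delta}-\nu\delta^2.$$

The distance $\delta_+$ between $a/\|a\|$ and $a'/\|a'\|$ satisfies $\|a\|\|a'\|\delta_+^2=\|a-a'\|^2-(\|a\|-\|a'\|)^2$. Hence

$$1/\delta_+\le(1+O(\nu))(1/\delta+1).$$

Since $L\nu=o(1)$, iteration proves the claims on the hidden layers. Given those layers, each output coordinate is a centered Gaussian of variance at most $4/d$, which gives the output bound. ∎

### B.2 Proof of Lemma A.2

Fix one sample $x_i$ that violates (2), and condition on $W_0,\dots,W_{L-1}$. By Lemma A.1, we may assume that $\|\sigma(f_{L-1}(x_i))\|\le2$ and that $u=u(x_i)$ and $u'=u(x'_{k(i)})$ make an angle $\vartheta\gtrsim m^{-2/3}$.

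Write row $j$ of $W_L$ as $\sqrt{2/m}\,w$, and project $w$ onto the plane of $u,u'$. The numbers $\langle w,u\rangle$ and $\langle w,u'\rangle$ have opposite signs on a wedge of angle $\vartheta$ with one edge orthogonal to $u$. Consider the part of this wedge that lies in the unit disc and within angle $\gamma/3$ of that edge. Its Gaussian measure is $\gtrsim\min(\vartheta,\gamma)\gtrsim m^{-2/3}$. On it,

$$|[f_L(x_i)]_j|\le2\sqrt{2/m}\cdot\gamma/3<\gamma/\sqrt m,$$

so neuron $j$ violates both alternatives of Assumption 1. The rows are independent, so some neuron does this except with probability $\exp(-cm^{1/3})$. ∎

### B.3 Proof of Lemma A.3

Condition on $W_0,\dots,W_{L-1}$. Put $u_k=u(x'_k)$ and $\chi_{kk'}=\langle u_k,u_{k'}\rangle$. The $u_k$ have nonnegative entries, so Lemma A.1 gives $0\le\chi_{kk'}\le1-c\phi^2$ for $k\ne k'$.

We use only the block $U_L$ of $U$. Up to a factor in $[\frac12,2]$, $J_kU$ is then $W_{L+1}P_kU_Lu_k$, where $P_k=\operatorname{diag}\mathbf 1(f_L(x'_k)>0)$. The Gram matrix $\Theta$ of these $N$ linear maps has blocks

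$$\Theta_{kk'}=\chi_{kk'}\,W_{L+1}P_kP_{k'}W_{L+1}^\top.$$

It suffices to show that $\lambda_{\min}(\Theta)\gtrsim\phi/\sqrt{\log m}$, and then to take the solution of minimum norm.

A neuron is active at both $x'_k$ and $x'_{k'}$ with probability $(\pi-\arccos\chi_{kk'})/(2\pi)$. Thus $\mathbb E\Theta_{kk'}=\psi(\chi_{kk'})I_d$, where

$$\psi(\chi)=\frac\chi2+\frac{\chi\arcsin\chi}\pi=\sum_{p\ge1}c_p\chi^p.$$

By the arcsine series, all $c_p\ge0$, and $c_p\asymp p^{-3/2}$ for even $p$. Each matrix $(\chi_{kk'}^p)$ is positive semidefinite, being the Gram matrix of the tensors $u_k^{\otimes p}$. For $p\ge p_0=C\phi^{-2}\log m$, its off-diagonal entries are at most $1/(2N)$, so it is $\succeq I/2$. Hence

$$\lambda_{\min}(\mathbb E\Theta)\ge\tfrac12\sum_{p\ge p_0}c_p\gtrsim\phi/\sqrt{\log m}.$$

For a unit vector $v\in\mathbb R^d$, the number $v^\top\Theta_{kk'}v$ is an average of $m$ i.i.d. terms, each at most twice a squared standard Gaussian. Apply (9) with $t=Cd\log m$ over a net. W.h.p.,

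$$\|\Theta-\mathbb E\Theta\|_2\lesssim N\sqrt{d\log m/m}=o\big(\phi/\sqrt{\log m}\big),$$

by (1). ∎

### B.4 Proof of Lemma A.4

Fix $x=x'_k$, and stack its initial pre-activations as $f=(f_0,\dots,f_{L+1})$. The subscript "out" denotes the last block. Let $A$ be the block matrix with $W_1,\dots,W_{L+1}$ just below the diagonal and zeros elsewhere. Then

$$f=A\sigma(f)+(W_0x,0,\dots,0).$$

Let $D=\operatorname{diag}\mathbf 1(f>0)$, with blocks $D_l$. Since $AD$ is nilpotent, we can define

$$G=(I-AD)^{-1},\qquad K=GA,\qquad\text{so that }G=I+KD.$$

The nonzero blocks of $K$ are $K_{la}=W_lD_{l-1}W_{l-1}\cdots D_{a+1}W_{a+1}$ for $l>a$. For a direction $U=(U_0,\dots,U_L)$, put

$$U[x,f]=\big(U_0x,\,U_1\sigma(f_0),\dots,U_L\sigma(f_{L-1}),\,0\big).$$

By the chain rule, $J_kU=(G\,U[x,f])_{\rm out}$. By Lemma A.1, $\|U[x,f]\|\le2\|U\|$.

**Step 1: Bounds at initialization.** Let $1\le t\le m/L^2$. Fix sets $S,S'$ of at most $t$ coordinates, lying in layers $l>a$ respectively. We claim that

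$$\|K[S,S']\|_2\lesssim\sqrt{t/m}\quad\text{except with probability }(L+1)e^{-t}.\tag{10}$$

Given the layers before $j$, the symmetry $W_j\mapsto-W_j$ shows that $\mathbb E\|D_jW_jv\|^2\le\|v\|^2$ for any vector $v$ that they determine. By (9), $\|D_jW_jv\|^2\le(1+C/L)\|v\|^2$ except with probability $e^{-6t}$.

Now fix unit vectors $u,v$ supported on $S,S'$, and apply this successively for $a<j<l$. The vector that reaches $W_l$ has norm $O(1)$, so $u^\top K_{la}v$ is conditionally a centered Gaussian of variance $O(1/m)$. Thus $|u^\top K_{la}v|\lesssim\sqrt{t/m}$ except with probability $(L+1)e^{-6t}$. A union bound over at most $81^t$ pairs of net points proves (10).

We use (10) twice. First, cut the layers into $O(L^3)$ groups of at most $t=m/L^2$ coordinates, with the output as one group. W.h.p. every resulting block of $K$ has norm $O(1/L)$. Summing the squares of these norms gives

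$$\|K\|_2,\ \|G\|_2\lesssim L^2,\qquad\|G_{\rm out}\|_2\lesssim\sqrt L,\tag{11}$$

where $G_{\rm out}$ consists of the output rows. This already proves $\|J_k\|_2\lesssim\sqrt L$.

Second, there are at most $m^{2n}$ sets $S$ of $n$ coordinates. Cut each one by layers and take $t=Cn\log m$. W.h.p.,

$$\|K[S,S]\|_2\lesssim L\sqrt{|S|\log m/m}\quad\text{for all }S\text{ with }C|S|\log m\le m/L^2.\tag{12}$$

We need two more consequences of (9). Using a net and $b\le m$, w.h.p. $\|W_0\|_2\lesssim1$. Next, put $\xi=(L^5\tau)^{2/3}$, so that $\omega=L^3\sqrt{\xi\log m}$. Call a hidden coordinate $j$ *small* if $|[f]_j|\le\xi/(L\sqrt m)$. Given the earlier layers, the coordinates of a layer are independent Gaussians, of variance at least $1/(2m)$ by Lemma A.1. Each is therefore small with probability $O(\xi/L)$. W.h.p. the number of small coordinates is

$$O\big(m\xi+L\sqrt{m\log m}\big)=O(m\xi),$$

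because $\xi\ge Lm^{-1/3}$. The rest of the proof is deterministic.

**Step 2: One linear equation.** Let $\tilde W=W^{(0)}+\Delta$ with $\|\Delta\|\le\tau$, and let $\tilde x\in\mathbb R^b$ satisfy $\|\tilde x-x\|\le m^{-2/3}$. Define $\tilde A$ and $\tilde f$ accordingly, so that $\|\tilde A-A\|_2\le\tau$. Assume for now that

$$\|\tilde f-f\|\le C_1L^4\tau,\tag{13}$$

for a constant $C_1$ chosen in Step 3. Let $S$ consist of the output coordinates and all $j$ with $|[f]_j|\le|[\tilde f-f]_j|$. Outside $S$, the entries of $f$ and $\tilde f$ are nonzero and agree in sign. Counting the output coordinates, the small coordinates and the others separately,

$$|S|\le d+O(m\xi)+L^2m\,\xi^{-2}\|\tilde f-f\|^2\lesssim m\xi.$$

Here we used $d\le m\tau^2\le m\xi$. Since $\xi\log m=\omega^2/L^6$, the bound (12) applies and gives $\|K[S,S]\|_2\lesssim\omega/L^2=o(1)$.

Let $\Lambda$ be any diagonal matrix with entries in $[0,1]$ that agrees with $D$ outside $S$. We claim that, for all vectors $z,q$,

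$$z=\tilde A\Lambda z+q\quad\Longrightarrow\quad\|z\|\lesssim L^4\|q\|\ \text{ and }\ \|(z-Gq)_{\rm out}\|\lesssim\omega\|q\|,\tag{14}$$

where the first implied constant does not depend on $C_1$.

Put $e=(\Lambda-D)z$, which is supported on $S$, and $w=q+(\tilde A-A)\Lambda z$. The equation becomes $(I-AD)z=Ae+w$, that is,

$$z=Ke+Gw.$$

Restricting to $S$ gives $\|e\|\le\|z_S\|\le\frac12\|e\|+\|G\|_2\|w\|$. By (11), it follows that $\|e\|\lesssim L^2\|w\|$ and $\|z\|\lesssim L^4\|w\|$. Then $\|w-q\|\le\tau\|z\|\lesssim L^4\tau\|w\|$, so $\|w\|\le2\|q\|$. Finally, $S$ contains the output coordinates, so

$$\|(z-Gq)_{\rm out}\|\le\|K[S,S]\|_2\|e\|+\|G\|_2\|w-q\|\lesssim(\omega+L^6\tau)\|q\|.$$

This proves (14).

**Step 3: Values.** Write $\sigma(\tilde f)-\sigma(f)=\Lambda(\tilde f-f)$, where $\Lambda$ contains the difference quotients of $\sigma$ and agrees with $D$ at the coordinates where $\tilde f=f$. Then $z=\tilde f-f$ solves the equation in (14) with

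$$q=\Delta[x,f]+\big(\tilde W_0(\tilde x-x),0,\dots,0\big),\qquad\|q\|\lesssim\tau.$$

So (13) implies $\|\tilde f-f\|\le C_2L^4\tau$, with $C_2$ independent of $C_1$. Choose $C_1=2C_2$. On the convex set of admissible pairs $(\Delta,\tilde x)$, the continuous function $\|\tilde f-f\|/(L^4\tau)$ vanishes at $(0,x)$ and takes no value in $(C_2,2C_2]$. Hence (13) holds everywhere on this set.

The second bound in (14), with $\tau\ge m^{-1/2}$, now gives

$$\|(\tilde f-f)_{\rm out}-J_k\Delta\|\lesssim\omega\tau+L^2m^{-2/3}\lesssim\omega\tau.$$

Multiplying by $\kappa$ proves the third claim of the lemma.

**Step 4: Jacobians.** Backpropagation gives $J(\tilde W,\tilde x)U=z_{\rm out}$, where $z$ solves the equation in (14) with $\Lambda=\operatorname{diag}\sigma'(\tilde f)$ and $q=U[\tilde x,\tilde f]$. By (13), $\|q-U[x,f]\|\lesssim L^4\tau\|U\|$. Therefore (11) and (14) give

$$\|J(\tilde W,\tilde x)U-J_kU\|\lesssim(\omega+L^6\tau)\|U\|\lesssim\omega\|U\|,$$

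which is the second claim. ∎
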